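\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\elho}{\ensuremath{\mathcal{ELHO}^r_\bot}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\XK}{\Xi(\K)}
\newcommand{\DK}{\mathsf{D}(\K)}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\rng}{\mathsf{rng}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\terms}{\mathsf{terms}}
\newcommand{\spur}{\mathsf{isSpur}(q,\DK,\tau)}

\title{A Short Correctness Proof for the Combined\\
Query Answering Approach for \elho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The combined approach of Stefanoni, Motik, and Horrocks answers conjunctive
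queries, built from concept and role atoms, over normalised knowledge bases in
\elho, an extension of $\mathcal{EL}$ that includes nominals. It replaces
Skolem functions with constants, evaluates the query over the resulting datalog
program, and discards some of the matches. The original correctness proof
follows the derivation of facts and equalities in two Herbrand models. We give
a short, self-contained proof of the same theorem that does not analyse
derivations. The main observation is that the functions from a model of the
knowledge base to itself form a model of the datalog program. Individuals
become constant functions, and each new constant becomes, after a small
adjustment, the Skolem function that it replaced. Soundness follows by applying
these functions along the query, and completeness follows from a standard
unravelling.
\end{abstract}

\section{Introduction}

An ontology in a description logic (DL) of the $\mathcal{EL}$ family
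\citep{BBL05} can imply the existence of objects that the data does not name,
so the model that determines the answers to a conjunctive query (CQ) is often
infinite. \emph{Combined approaches} \citep{LTW09} evaluate the query in a
finite structure that reuses a few auxiliary individuals for all unnamed
objects, and they filter out the matches caused by this reuse.
\citet{SMH13} developed such an approach for \elho, a DL with nominals, role
inclusions, and range restrictions. Their main theorem says that the matches
that survive their filter yield exactly the certain answers. The earlier work
relevant to proving this theorem falls into two groups.

The first group treats logics without nominals by \emph{unravelling}
\citep{LTW09,PTT18}. The finite structure is unfolded into a forest, the forest
is shown to give exactly the certain answers, and matches in the forest are
compared with filtered matches in the finite structure. With nominals, one must
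further justify the equalities in the finite structure, which can depend on one
another.

The second group compares the model of the ontology with the model of a datalog
program. The proof by \citet{SMH13} uses five inductions over the construction
of these models. The largest establishes five statements simultaneously for
fourteen kinds of clauses, and further inductions deal with terms and with the
query. The approach was later extended, with more elaborate programs, to
transitive and reflexive roles \citep{SM15}, RSA ontologies \citep{FCS15}, and
Horn-$\mathcal{ALCHOIQ}$ \citep{CDK18}.

In this paper we derive the theorem from two constructions on arbitrary models,
each verified by checking the clauses once. Unravelling turns a model of the
datalog program into a model of the ontology. Conversely, the set of all
functions from a model of the ontology to itself is a model of the datalog
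program. Equality is the identity in both constructions, so the equality axioms
need no checking. In the second, nominals are handled by the fact that a
function with a one-element range is constant. We never need to show that the
unravelling is a universal model or that the Herbrand model of the ontology is
forest-shaped. The only background used is the textbook relationship between
least Herbrand models and arbitrary models.

Several ingredients are known. The datalog program and the filter are those of
\citet{SMH13}, and the former goes back to \citet{KRH08}. Our completeness
argument adapts the unravelling of \citet{LTW09}. Our soundness argument builds
a match from the roots of the query downwards, as the original one does.
Reading an auxiliary symbol as a \emph{set} of objects is familiar from
soundness proofs for $\mathcal{EL}$ calculi \citep{BBL05,Kro10}, and we
interpret concepts and individuals as in a direct power \citep{Hor51}. The step
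that we have not seen elsewhere is to read auxiliary individuals as
\emph{functions} and to interpret roles by function application.

All proofs are given in full in the appendix.

\section{Preliminaries}

\textbf{Logic Programming.}\;
A \emph{logic program} $\Sigma$ is a finite set of Horn clauses in which every
head variable occurs in the body; it is a \emph{datalog program} if it has no
function symbols. Clauses may use the equality predicate $\approx$. A
\emph{model} $M$ of $\Sigma$ is a first-order structure with a nonempty domain
$\Delta^M$ that satisfies $\Sigma$ and interprets $\approx$ as the identity.
Distinct constants may denote the same element.

We write $H_\Sigma$ for the least set of ground atoms over the symbols of
$\Sigma$ and $\approx$ that is closed under $\Sigma$ and under the axioms
making $\approx$ a congruence. For a ground atom $\alpha$, the notation
$\Sigma\models\alpha$ means $\alpha\in H_\Sigma$. We use two standard facts
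\citep[see][]{Fit96}. First, each atom in $H_\Sigma$ holds in every model of
$\Sigma$, since the ground atoms true in a model form such a closed set.
Second, if $\Sigma$ contains a constant, then factoring $H_\Sigma$ by $\approx$
gives a model of $\Sigma$, the \emph{canonical model}. Each of its elements is
denoted by a ground term, and the ground atoms true in it are exactly those in
$H_\Sigma$.

\smallskip\noindent
\textbf{Conjunctive Queries.}\;
Fix disjoint sets $N_C$, $N_R$, and $N_I$ of \emph{atomic concepts},
\emph{roles}, and \emph{individuals}; these are unary predicates, binary
predicates other than $\approx$, and constants. A \emph{concept} is a member of
$N_C\cup\{\top,\bot\}$, where $\top$ and $\bot$ are ordinary unary predicates.
A CQ has the form $q=\exists\vec y.\,\psi(\vec x,\vec y)$, where $\psi$ is a
nonempty conjunction of concept atoms $B(t)$ and role atoms $R(s,t)$. The set
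$\terms(q)$ of the arguments of these atoms consists of the \emph{answer
variables} $\vec x$, the variables $\vec y$, and possibly some individuals.

Substitutions leave constants unchanged. Let $\rho$ map $\vec x$, and possibly
some of $\vec y$, to constants. Then $\Sigma\models\rho(q)$ means that some
extension of $\rho$ maps all atoms of $q$ into $H_\Sigma$. A \emph{match} of
$\rho(q)$ in a structure $M$ is a map $\sigma:\terms(q)\to\Delta^M$ that
satisfies all atoms of $q$, and such that $\sigma(t)=\rho(t)^M$ whenever
$\rho(t)$ is a constant. Suppose that $\Sigma$ contains at least one constant
and contains all constants of $\rho(q)$. Then the two facts above give
\begin{equation}\label{eq:sem}
  \Sigma\models\rho(q)
  \quad\text{iff}\quad
  \rho(q)\text{ has a match in every model of }\Sigma .
\end{equation}

\begin{table}[t]
\centering
\begin{tabular}{c|l|l}
Type & Axiom & Clauses\\ \hline
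1 & $\{a\}\sqsubseteq A$ & $A(a)$\\
2 & $A\sqsubseteq B$ & $A(x)\to B(x)$\\
3 & $A\sqsubseteq\{a\}$ & $A(x)\to x\approx a$\\
4 & $A_1\sqcap A_2\sqsubseteq A$ & $A_1(x)\wedge A_2(x)\to A(x)$\\
5 & $\exists R.A_1\sqsubseteq A$ & $R(x,y)\wedge A_1(y)\to A(x)$\\
6 & $A_1\sqsubseteq\exists R.A$
  & $A_1(x)\to R(x,f_{R,A}(x))$ \ and \ $A_1(x)\to A(f_{R,A}(x))$\\
7 & $R\sqsubseteq S$ & $R(x,y)\to S(x,y)$\\
8 & $\mathsf{range}(R,A)$ & $R(x,y)\to A(y)$
\end{tabular}
\caption{Normalised axioms and their clauses. Here
$A,A_1,A_2\in N_C\cup\{\top\}$, $B$ is a concept, $R,S\in N_R$, and
$a\in N_I$.}\label{tab:axioms}
\end{table}

\noindent
\textbf{Description Logic.}\;
As in the original theorem, knowledge bases are taken to be normalised. An
\elho{} \emph{knowledge base} (KB) $\K=\langle\T,\A\rangle$ consists of a
finite set $\T$ of axioms from Table~\ref{tab:axioms}, the \emph{TBox}, and a
finite set $\A$ of facts $B(a)$ and $R(a,b)$ over $N_I$ and the predicates of
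$\T$, the \emph{ABox}. The program $\XK$ consists of $\A$, the clauses for the
axioms of $\T$, and the \emph{$\top$-clauses}
\[
  A(x)\to\top(x),\qquad R(x,y)\to\top(x),\qquad R(x,y)\to\top(y)
\]
for all atomic concepts $A$ and roles $R$ of $\T$. The KB is
\emph{unsatisfiable} if $\XK\models\exists y.\bot(y)$. A substitution
$\pi:\vec x\to N_I$ is a \emph{certain answer} to $q$, written
$\K\models\pi(q)$, if $\K$ is unsatisfiable or $\XK\models\pi(q)$.

\section{Datalog Rewriting of \elho{} TBoxes}

From now on, $\K$ is an \elho{} KB. We recall its datalog rewriting, and then
show how to pass between models of the rewriting and models of $\XK$.

\begin{definition}[\citealp{SMH13}]
The datalog program $\DK$ results from $\XK$ by replacing each term
$f_{R,A}(x)$ with a fresh constant $o_{R,A}\notin N_I$, called an
\emph{auxiliary individual}. The set $\aux$ consists of the constants $u$ of
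$\DK$ such that $\DK\models u\approx a$ holds for no $a\in N_I$.
\end{definition}

\begin{example}\label{ex:kb}
Let $\T=\{A\sqsubseteq\exists R.A,\ A\sqsubseteq\exists S.C,\
C\sqsubseteq\{c\}\}$ and $\A=\{A(a),A(b)\}$. Then $\DK$ entails
$R(u,o_{R,A})$ and $S(u,o_{S,C})$ for each $u\in\{a,b,o_{R,A}\}$. It also
entails $o_{S,C}\approx c$, and we have $\aux=\{o_{R,A}\}$.
\end{example}

The first construction makes a separate copy of an unnamed element for each
of its predecessors.

\begin{definition}\label{def:unravel}
Let $N$ be a model of $\DK$. An element of $N$ is \emph{named} if it is $a^N$
for some $a\in N_I$ occurring in $\K$, and \emph{anonymous} otherwise. The
domain of the \emph{unravelling} $U$ of $N$ consists of all words
$u_0u_1\cdots u_n$ over $\Delta^N$, with $n\ge0$, in which $u_1,\dots,u_n$ are
anonymous. For such a word $p$, let $\last(p)$ be its last letter. For
$u\in\Delta^N$, let $p\cdot u$ be the word $pu$ if $u$ is anonymous, and the
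one-letter word $u$ if $u$ is named. We set
\begin{align*}
  a^U&=a^N, & B^U&=\{p\mid \last(p)\in B^N\},\\
  f_{R,A}^U(p)&=p\cdot o_{R,A}^N, &
  R^U&=\{(p,\,p\cdot u)\mid(\last(p),u)\in R^N\}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:unravel}
The unravelling of a model of $\DK$ is a model of $\XK$.
\end{lemma}

In the opposite direction, a single element $o_{R,A}$ must supply an
$R$-successor to every object that needs one. A function can do this. For a
function or binary relation $r$, let
$\rng(r)=\{e\mid(d,e)\in r\text{ for some }d\}$.

\begin{definition}\label{def:fun}
Let $M$ be a model of $\XK$. The domain of the \emph{function structure} $F$
of $M$ consists of all functions $\Delta^M\to\Delta^M$. For $a\in N_I$
occurring in $\K$, let $a^F$ be the constant function with value $a^M$. We set
\begin{align*}
  B^F&=\{g\mid\rng(g)\subseteq B^M\},\\
  R^F&=\{(g,h)\mid (d,h(d))\in R^M\text{ for all }d\in\rng(g),
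        \text{ and }\rng(h)\subseteq\rng(R^M)\}.
\end{align*}
To interpret $o_{R,A}$, let $f=f_{R,A}^M$ and
$W=\{d\mid(d,f(d))\in R^M\text{ and }f(d)\in A^M\}$. If $W$ is empty, let
$o_{R,A}^F=f$. Otherwise, fix some $w\in W$, and let $o_{R,A}^F$ agree with $f$
on $W$ and take the value $f(w)$ elsewhere.
\end{definition}

\begin{example}
Let $M$ be the canonical model of $\XK$ for the KB of Example~\ref{ex:kb}. The
function $h=o_{R,A}^F$ moves one step along the two infinite $R$-chains that
start at $a$ and $b$, and its range lies on these chains. Thus $(h,h)\in R^F$,
although $R^M$ has no loops. The function $o_{S,C}^F$ takes only the value
$c^M$, so it is the same element of $F$ as $c^F$.
\end{example}

\begin{lemma}\label{lem:fun}
The function structure of a model of $\XK$ is a model of $\DK$.
\end{lemma}

\section{Answering Conjunctive Queries}

Because $\DK$ reuses its auxiliary individuals, it can entail queries that
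$\XK$ does not.

\begin{example}\label{ex:queries}
For the KB of Example~\ref{ex:kb}, program $\DK$ entails all of
\[
  q_1=\exists y.\,R(a,y)\wedge R(b,y),\qquad
  q_2=\exists y.\,R(y,y),\qquad
  q_3=\exists y.\,S(a,y)\wedge S(b,y),
\]
whereas $\XK$ entails only $q_3$.
\end{example}

The following filter tells these cases apart. It rejects the match of $q_1$ by
condition~(b) and that of $q_2$ by condition~(c).

\begin{definition}[\citealp{SMH13}]\label{def:filter}
Let $q=\exists\vec y.\,\psi(\vec x,\vec y)$ be a CQ, and let $\tau$ map
$\vec x\cup\vec y$ to constants so that $\DK\models\tau(q)$. Let $\sim$ be the
least equivalence relation on $\terms(q)$ with the following property.
\begin{quote}
$(\mathsf{fork})$\; If $R(s,s')$ and $P(t,t')$ are atoms of $q$, $s'\sim t'$,
and $\tau(s')\in\aux$, then $s\sim t$.
\end{quote}
Let $\gamma$ map each term to a fixed representative of its $\sim$-class. The
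directed graph $G_\aux$ has the vertices $\gamma(t)$ with $\tau(t)\in\aux$. It
has an edge $(\gamma(s),\gamma(t))$ for each atom $R(s,t)$ of $q$ such that
$\gamma(s)$ and $\gamma(t)$ are vertices. Then $\spur$ is true iff at least one
of the following holds:
\begin{enumerate}
\item[(a)] $\tau(x)\notin N_I$ for some $x\in\vec x$;
\item[(b)] $\DK\not\models\tau(s)\approx\tau(t)$ for some terms $s\sim t$;
\item[(c)] $G_\aux$ contains a directed cycle, possibly a loop.
\end{enumerate}
\end{definition}

The two constructions explain these conditions. In an unravelling, a word that
ends in an anonymous letter has at most one predecessor, and that predecessor
is shorter. Hence a match there gives rise to neither (b) nor (c). In a
function structure, each $\tau(t)$ denotes a function $g_t$, and a match
$\sigma$ in the underlying model can be found by solving the equations
$\sigma(t)=g_t(\sigma(s))$, one for each atom $R(s,t)$. When
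$\tau(t)\notin\aux$, the function $g_t$ is constant and the equation places no
constraint on $\sigma(s)$. When (b) and (c) fail, the remaining equations can
be solved one after another. This yields the main theorem of \citet{SMH13}.

\begin{theorem}\label{th:main}
Let $\K$ be a normalised \elho{} KB, let
$q=\exists\vec y.\,\psi(\vec x,\vec y)$ be a CQ built from concept and role
atoms, and let $\pi:\vec x\to N_I$. Then $\XK\models\pi(q)$ iff $\pi$ extends
to a substitution $\tau$ from $\vec x\cup\vec y$ to constants such that
$\DK\models\tau(q)$ and $\spur$ is false.
\end{theorem}

The original statement assumes that $\K$ is satisfiable, which the proof does
not need. That queries have no equality atoms is implicit in the original,
whose filter and proof deal with concept and role atoms. This convention is
necessary. In Example~\ref{ex:kb}, program $\XK$ does not entail
$\exists y_1,y_2.\,R(a,y_1)\wedge R(b,y_2)\wedge y_1\approx y_2$, yet mapping
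both variables to $o_{R,A}$ would pass the filter.

The satisfiability test and the upper bounds of \citet{SMH13} follow directly.

\begin{corollary}\label{cor:complexity}
For $\K$, $q$, and $\pi$ as in Theorem~\ref{th:main}, $\K$ is unsatisfiable iff
$\DK\models\exists y.\bot(y)$. Deciding $\K\models\pi(q)$ is in \textsc{NP},
and it takes polynomial time when $\T$ and $q$ are fixed.
\end{corollary}

\section{Conclusion}

The correctness of the combined approach for \elho{} rests on two model
constructions. Words over a model of the datalog program form a model of the
knowledge base, and functions on a model of the knowledge base form a model of
the datalog program. Together they replace the inductions over Herbrand models
in the original proof. We have not considered transitive or reflexive roles,
and we leave open whether a similar construction shortens the proof for the
filter of \citet{SM15}.

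\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:unravel}}

\begin{proof}
Let $U$ be the unravelling of a model $N$ of $\DK$. Since $\last(p\cdot u)=u$,
the map $\last$ sends $R^U$ into $R^N$. It also sends $a^U$ to $a^N$, and
$p\in B^U$ holds iff $\last(p)\in B^N$.

Consider a function-free clause of $\XK$, possibly a fact, whose head is a
concept atom. This clause also belongs to $\DK$. If an assignment satisfies its
body in $U$, then the image of the assignment under $\last$ satisfies the body,
and hence the head, in $N$. So the head holds in $U$. Four kinds of clauses
remain.
\begin{itemize}
\item \emph{Facts $R(a,b)$.} We have $(a^N,b^N)\in R^N$ and
$a^U\cdot b^N=b^U$, so $(a^U,b^U)\in R^U$.

\item \emph{Type 3.} If $p\in A^U$, then $\last(p)=a^N$. Only the first letter
of a word can be named, so $p=a^U$.

\item \emph{Type 6.} Let $p\in A_1^U$ and $u=o_{R,A}^N$. Then
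$(\last(p),u)\in R^N$ and $u\in A^N$, so $(p,p\cdot u)\in R^U$ and
$p\cdot u\in A^U$.

\item \emph{Type 7.} The inclusion $R^N\subseteq S^N$ gives
$R^U\subseteq S^U$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fun}}

\begin{proof}
Let $F$ be the function structure of a model $M$ of $\XK$. In each case we use
the corresponding clause of $\XK$ in $M$.
\begin{itemize}
\item \emph{Facts, including type 1.} As $a^F$ and $b^F$ are constant,
$a^M\in B^M$ gives $a^F\in B^F$, and $(a^M,b^M)\in R^M$ gives
$(a^F,b^F)\in R^F$.

\item \emph{Types 2 and 4, and $A(x)\to\top(x)$.} If every element of $\rng(g)$
satisfies the body in $M$, then every element of $\rng(g)$ satisfies the head.

\item \emph{Type 3.} If $g\in A^F$, then
$\rng(g)\subseteq A^M\subseteq\{a^M\}$, so $g=a^F$.

\item \emph{Type 5.} Let $(g,h)\in R^F$ and $h\in A_1^F$. Each $d\in\rng(g)$
satisfies $(d,h(d))\in R^M$ and $h(d)\in A_1^M$, so $d\in A^M$. Thus
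$g\in A^F$. Omitting $A_1$ gives the argument for $R(x,y)\to\top(x)$.

\item \emph{Type 6.} Let $g\in A_1^F$ and $h=o_{R,A}^F$, and take $f$ and $W$
from Definition~\ref{def:fun}. Then
$\emptyset\ne\rng(g)\subseteq A_1^M\subseteq W$. Hence
$(d,h(d))=(d,f(d))\in R^M$ for all $d\in\rng(g)$, and
$\rng(h)=f(W)\subseteq\rng(R^M)\cap A^M$. Thus $(g,h)\in R^F$ and $h\in A^F$.

\item \emph{Type 7.} The inclusion $R^M\subseteq S^M$ gives $R^F\subseteq S^F$.

\item \emph{Type 8.} If $(g,h)\in R^F$, then
$\rng(h)\subseteq\rng(R^M)\subseteq A^M$, so $h\in A^F$. Taking $A=\top$ covers
$R(x,y)\to\top(y)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

If $\K$ contains no individual, then neither program derives a concept or role
atom. If $\pi(q)$ contains an individual that is not in $\K$, then neither
program derives an atom about it. In these cases both sides of the theorem are
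false. We therefore assume that neither case occurs, so that \eqref{eq:sem}
applies.

\begin{proof}[Completeness]
Assume that $\XK\models\pi(q)$. Let $N$ be the canonical model of $\DK$, and
let $U$ be its unravelling. By Lemma~\ref{lem:unravel} and \eqref{eq:sem},
$\pi(q)$ has a match $\sigma$ in $U$. Every element of $N$ is denoted by a
constant, so we can extend $\pi$ to a substitution $\tau$ with
\[
  \tau(t)^N=\last(\sigma(t))\qquad\text{for all }t\in\terms(q).
\]
For individuals and answer variables, this equation already holds by the
definition of a match. Since $\last$ preserves concept and role atoms, all
atoms of $\tau(q)$ hold in $N$. Since $N$ is canonical, we get
$\DK\models\tau(q)$, and moreover $\tau(t)\in\aux$ iff $\sigma(t)$ ends in an
anonymous letter. Condition~(a) fails because $\tau$ extends $\pi$. For the
other two conditions, the definition of $R^U$ gives the following.
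\begin{quote}
$(\dagger)$\; If $R(s,t)$ is an atom of $q$ and $\sigma(t)$ ends in an
anonymous letter, then $\sigma(s)$ is $\sigma(t)$ with that letter deleted.
\end{quote}

Suppose that $R(s,s')$ and $P(t,t')$ are atoms of $q$ with
$\sigma(s')=\sigma(t')$ and $\tau(s')\in\aux$. Then $(\dagger)$ applies to both
atoms, so $\sigma(s)=\sigma(t)$. Thus, having the same image under $\sigma$ is
an equivalence relation with property $(\mathsf{fork})$, and so it contains
$\sim$. Hence $s\sim t$ implies $\tau(s)^N=\tau(t)^N$, that is,
$\DK\models\tau(s)\approx\tau(t)$. Condition~(b) fails.

We have also shown that $\sigma(\gamma(t))=\sigma(t)$ for all $t$. So
$\sigma(v)$ ends in an anonymous letter for each vertex $v$ of $G_\aux$, and by
$(\dagger)$ the length of $\sigma(v)$ increases along each edge.
Condition~(c) fails.
\end{proof}

\begin{proof}[Soundness]
Assume that $\tau$ extends $\pi$, that $\DK\models\tau(q)$, and that $\spur$ is
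false. Let $M$ be any model of $\XK$. By \eqref{eq:sem}, it suffices to find a
match of $\pi(q)$ in $M$. Let $F$ be the function structure of $M$, and let
$g_t=\tau(t)^F$ for $t\in\terms(q)$. By Lemma~\ref{lem:fun}, every ground atom
entailed by $\DK$ holds in $F$. Therefore:
\begin{enumerate}
\item[(i)] $g_t\in B^F$ for each atom $B(t)$ of $q$, and $(g_s,g_t)\in R^F$ for
each atom $R(s,t)$ of $q$;
\item[(ii)] $g_t=g_{\gamma(t)}$ for all $t$, because condition~(b) fails;
\item[(iii)] if $\tau(t)\notin\aux$, then $g_t=a^F$ for some $a\in N_I$, so
$g_t$ is constant.
\end{enumerate}

Call $\gamma(s)$ a \emph{parent} of $\gamma(t)$ whenever $q$ has an atom
$R(s,t)$ with $\tau(t)\in\aux$. By $(\mathsf{fork})$, each representative has
at most one parent. A representative that has a parent is a vertex of $G_\aux$,
so a cycle of parents would be a cycle in $G_\aux$. As condition~(c) fails,
there is none. We can thus fix any $d_0\in\Delta^M$ and define $\sigma$ on the
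finitely many representatives, parents first, by
\[
  \sigma(v)=
  \begin{cases}
    g_v(\sigma(v')) & \text{if $v'$ is the parent of $v$,}\\
    g_v(d_0)        & \text{if $v$ has no parent.}
  \end{cases}
\]
Extend $\sigma$ to $\terms(q)$ by $\sigma(t)=\sigma(\gamma(t))$.

By (ii), we have $\sigma(t)\in\rng(g_t)$ for all $t$. If $t$ is an individual
or an answer variable, then $g_t=\pi(t)^F$, so $\sigma(t)=\pi(t)^M$. For each
atom $B(t)$ of $q$, (i) gives $\sigma(t)\in B^M$. Finally, for each atom
$R(s,t)$ of $q$ we have
\[
  \sigma(t)=g_t(\sigma(s)).
\]
Indeed, this holds by the definition of $\sigma$ and (ii) if $\tau(t)\in\aux$,
and by (iii) otherwise. Since $(g_s,g_t)\in R^F$ and $\sigma(s)\in\rng(g_s)$,
the definition of $R^F$ yields $(\sigma(s),\sigma(t))\in R^M$. So $\sigma$ is a
match of $\pi(q)$ in $M$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}

\begin{proof}
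The query $\exists y.\bot(y)$ has no answer variables and no role atoms, so
none of (a)--(c) can hold for it. Theorem~\ref{th:main} then gives the first
claim. The clauses of $\DK$ and its equality axioms have at most three
variables each, so $H_{\DK}$ can be computed in polynomial time. Given this set
and a substitution $\tau$, we can check $\DK\models\tau(q)$, compute $\sim$ by
saturation, and test (a)--(c) in polynomial time. By Theorem~\ref{th:main}, it
remains to guess $\tau$ over the constants of $\DK$ or, when $q$ is fixed, to
try its polynomially many values.
\end{proof}

\end{document}
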